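# Distributed Stabilization of Regular Discrete-Time Networks Without Conservatism via the Extended LMI and Isospectral Gain Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns the design of static distributed state feedback by linear matrix inequalities (LMIs). The clique-wise extended LMI of Fushimi, Watanabe, and Sakurama gives a subset of the stabilizing gains, which can be empty although such gains exist. We remove this conservatism for regular networks, which are defined by connectedness of the graph, a condition on principal minors, and cyclic zero dynamics. On a connected graph, almost all local dynamics are regular, whatever the couplings. For a regular network, every solution of the *unstructured* extended LMI can be converted into a distributed gain with the same closed-loop spectrum. This LMI is therefore necessary and sufficient for distributed stabilizability. The conversion takes polynomial time when the input matrix is block diagonal, and also for almost every plant. It uses high gain, and we show that no such conversion can preserve $H_\infty$ performance in general.

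## I. INTRODUCTION

In a large network, each actuator usually has access only to the states of nearby subsystems [1]. The feedback gain must then be sparse, and the change of variables that makes centralized design convex does not preserve sparsity.

The usual remedy is to impose a structure on the LMI variables. One may take a block-diagonal Lyapunov matrix [1], a block-diagonal slack matrix in the extended LMI [2], [3], or a clique-wise decomposition [4]. Fushimi, Watanabe, and Sakurama [5, Thm. 1] obtained an LMI whose solution set contains those of all three methods. Related structures appear in [6], [7], and Lee [8] recently identified the largest convexifying slack structure through a given reference matrix. These conditions are only sufficient, and the reference update in [8] needs a stabilizing gain to start. Moreover, the problem contains static output feedback stabilization, which is NP-hard [9], [10]. An efficient exact method therefore needs some hypothesis on the plant, unless P = NP.

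In this paper, we leave the LMI variables unstructured and restore sparsity afterwards. First, we construct a nilpotent matrix from a gain supported on a spanning tree. Next, we use it to reproduce any centrally assignable spectrum with a distributed gain. Finally, we bound the cost of this step and discuss $H_\infty$ control.

The main contribution is that, for regular networks (Assumption 1), the inner approximation in [5, Thm. 1] is replaced by an equality. For example, if the graph is connected, each subsystem has as many inputs as states, and $B+B^\top\succ O$, then *every* matrix $A$ can be stabilized by a static distributed gain. Polynomial running time is proved for block-diagonal $B$ and for almost every $(A,B)$, but not for every regular network.

The closest pole placement results known to us concern complex gains [11], [12], generic plants [13]–[15], or dynamic controllers [16]. The algorithms in [17] assume that a sparse solution exists. Here the gain is real and static, and the couplings are arbitrary. We borrow two ideas: linearization at an infinite gain [14], [15], and the nilpotent-Jacobian method [18].

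Section II states the problem, and Section III constructs the nilpotent matrix. Section IV gives the main result. Section V treats $H_\infty$ control, and Section VI gives examples.

*Notations:* We write $\chi_Y(s)=\det(sI-Y)$. The principal minor of $Y$ obtained by *deleting* an index set $J$ is $Y\langle J\rangle$, and an empty determinant equals $1$. Unit vectors are denoted by $e_k$, and symmetric blocks by $*$. A matrix is *cyclic* if each eigenvalue has geometric multiplicity one.

## II. PROBLEM STATEMENT

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)=Kx(k),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $N\ge2$ subsystems. Subsystem $i$ has $n_i$ states and $m_i$ inputs, where $1\le m_i\le n_i$. The subsystems communicate over an undirected graph $\mathcal G$. A block matrix is *$\mathcal G$-sparse* if its $(i,j)$ block vanishes whenever $i\ne j$ are not adjacent. Let $\mathcal S$ be the space of $\mathcal G$-sparse gains, and put
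$$\mathcal K_{\rm all}=\{K\in\mathcal S: A+BK\text{ is Schur}\}.$$
Neither $A$ nor $B$ needs to be sparse.

The extended LMI is
$$\Psi(G,Q,Z)=\begin{bmatrix}G+G^\top-Q&*\\AG+BZ&Q\end{bmatrix}\succ O.\tag{1}$$
It implies that $G$ is nonsingular and $A+BZG^{-1}$ is Schur. Conversely, if $A+BK$ is Schur, then (1) has a solution with $G=Q$ and $Z=KQ$ [2].

We recall the formulation of [5]. Cover the nodes and edges of $\mathcal G$ by cliques. Let $E_x$ and $E_u$ stack the states and the inputs of each clique, and write $E^+=(E^\top E)^{-1}E^\top$ and $U=I-E_xE_x^+$. Let $\tilde\Psi$ be $\Psi$ with $A,B$ replaced by $E_xAE_x^+,E_xBE_u^+$. The set $\mathcal K_{\mathcal S,\rm ext}$ consists of the gains $E_u^+\tilde Z\tilde G^{-1}E_x$, where $\tilde G,\tilde Z$ are clique-wise block diagonal and
$$\tilde\Psi(\tilde G,\tilde Q,\tilde Z)+\rho\,{\rm blkdiag}(U,U)\succ O,\qquad \tilde G^\top U+U\tilde G\succeq\eta U\tag{2}$$
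for some $\tilde Q\succ O$, $\rho\in\mathbb R$, and $\eta>0$. Theorem 1 of [5] states that
$$\mathcal K_{\mathcal S}\cup\mathcal K_{\rm ext}\subset\mathcal K_{\mathcal S,\rm ext}\subset\mathcal K_{\rm all}.\tag{3}$$
Here $\mathcal K_{\mathcal S}$ corresponds to $\tilde G=\tilde Q$, and $\mathcal K_{\rm ext}$ to (1) with block-diagonal $G$ and $Z\in\mathcal S$. Our aim is to close the last gap in (3).

**Problem 1.** Find an LMI and a rule that turns each of its solutions into a gain, such that the resulting set of gains equals $\mathcal K_{\rm all}$.

## III. PRELIMINARIES

We call the network *regular* if the following holds.

**Assumption 1.** The graph $\mathcal G$ is connected and is numbered so that each $i\ge2$ has a neighbor $j<i$. There is $H={\rm blkdiag}(H_1,\dots,H_N)$, with $H_i\in\mathbb R^{m_i\times n_i}$, such that

- a) all leading principal minors of $B_0=HB$ are nonzero;
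- b) the zero dynamics, namely the restriction of $(I-BB_0^{-1}H)A$ to $\ker H$, are cyclic.

If $m_i=n_i$ for all $i$, then b) is void and $A$ is unrestricted. In that case a) holds, for example, if $B+B^\top\succ O$ (take $H=I$), or if $B$ is block diagonal and nonsingular (take $H=B^{-1}$).

**Lemma 1.** Fix a connected graph and arbitrary couplings $A_{ij},B_{ij}$, $i\ne j$. Then Assumption 1 holds for almost every choice of the blocks $A_{ii},B_{ii}$.

*Proof.* Take $H_i=[I,O]$. Each leading principal minor of $HB$ is a nonzero polynomial in the diagonal entries of $HB$, so a) holds almost everywhere. Fix such a $B$. The diagonal entries of $A$ on the coordinates spanning $\ker H$ enter the zero dynamics as an additive diagonal matrix. If they are far apart, the eigenvalues are distinct by Gershgorin's theorem. Thus the discriminant is a nonzero polynomial, and b) holds almost everywhere. ∎

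Number the scalar inputs $1,\dots,m$. For each $k\ge2$, choose a parent $p(k)<k$ in the same or an adjacent subsystem. This defines a tree $\mathcal T$. Let $\mathcal S_{\mathcal T}$ be the space of real $m\times m$ matrices supported on the diagonal and on the edges of $\mathcal T$. Then $\mathcal S_{\mathcal T}H\subset\mathcal S$.

We use Jacobi's identity,
$$\det Y\cdot Y\langle k,l\rangle=Y\langle k\rangle Y\langle l\rangle-({\rm adj}\,Y)_{kl}({\rm adj}\,Y)_{lk},\qquad k\ne l.\tag{4}$$
Also, a nilpotent $M\in\mathbb R^{m\times m}$ satisfies ${\rm adj}(sI-M)=\sum_{k=1}^mM^{k-1}s^{m-k}$. Hence the derivative of the characteristic polynomial at $M$ in the direction $X$ is
$$\dot\chi[X]=-\sum_{k=1}^m{\rm tr}(M^{k-1}X)\,s^{m-k}.\tag{5}$$

We call $L\in\mathcal S_{\mathcal T}$ a *seed* for $B_0$ if

- S1) $M=LB_0$ is nilpotent;
- S2) there are $X_1,\dots,X_m\in\mathcal S_{\mathcal T}$ with ${\rm tr}(M^{k-1}X_lB_0)=\delta_{kl}$ for $1\le k,l\le m$;
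- S3) $L$ has rank $m-1$, and its right and left null vectors $\phi,\psi$ have no zero entries.

By (5), S2) says that $L\mapsto\chi_{LB_0}$ has a surjective derivative on $\mathcal S_{\mathcal T}$. By S1) and S3),
$$M^{m-1}={\rm adj}(-M)=v\psi^\top,\tag{6}$$
where $v$ is a nonzero multiple of $B_0^{-1}\phi$.

The next lemma is the key step. It adds one leaf at a time and shows that the new nilpotency condition is always a nondegenerate hyperbola.

**Lemma 2.** Suppose that all leading principal minors of $B_0\in\mathbb R^{m\times m}$ are nonzero. Let $\mathcal L$ be a finite set of nonzero complex row vectors of length $m$. Then there is a seed with $\ell\phi\ne0$ for all $\ell\in\mathcal L$.

*Proof.* We use induction on $m$. For $m=1$, take $L=0$. Let $m\ge2$, put $p=p(m)$, and add $e_m^\top$ to $\mathcal L$. Apply the induction hypothesis to the leading block $B'$ of $B_0$ and to the truncations of those $\ell$ with $\ell_m=0$. This gives a seed $L'$ with directions $X'_k$. Consider
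$$L=\begin{bmatrix}L'(c)&\beta e_p\\ \alpha e_p^\top&d\end{bmatrix},\qquad L'(c)=L'+\sum_{k=1}^{m-1}c_kX'_k .$$
At $\alpha=\beta=d=0$, we have $\chi_{LB_0}=s\chi_{L'(c)B'}$. By S2) for $L'$ and the implicit function theorem, there is an analytic function $c(\alpha,\beta,d)$ near the origin, with $c(0)=0$, such that
$$\chi_{LB_0}(s)=s^m+\kappa(\alpha,\beta,d).$$
We substitute this function for $c$ from now on.

First, we find a normal form for $\kappa$. Put $W=B_0^{-1}$ and $Y(s)=sW-L$. Then $W_{mm}=\det B'/\det B_0\ne0$, and $\omega_0=(-L')\langle p\rangle\ne0$ by S3). At the origin,
$$Y(s)\langle p\rangle=W_{mm}\omega_0s+O(s^2).$$
For all parameter values, $Y(0)\langle p\rangle=-d\,Y(0)\langle p,m\rangle$. Therefore $Y(s)\langle p\rangle$ has a root $s_0=d\sigma$, where $\sigma$ is analytic and $\sigma(0)=1/W_{mm}\ne0$.

Put $\omega=Y(s_0)\langle p,m\rangle$, which is close to $\omega_0$, and define
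$$\tilde\alpha=-\frac{({\rm adj}\,Y(s_0))_{mp}}{\sigma^m\omega\det W},\qquad \tilde\beta=({\rm adj}\,Y(s_0))_{pm}.$$
Since $\det Y(s_0)=(s_0^m+\kappa)\det W$, identity (4) for the indices $p,m$ gives
$$\kappa=\sigma^m(\tilde\alpha\tilde\beta-d^m).\tag{7}$$
On $d=0$, we have $s_0=0$, and the two adjugate entries equal $\alpha\omega$ and $\beta\omega$. Hence $(\tilde\alpha,\tilde\beta,d)$ are analytic coordinates near the origin. At the origin, $\partial(\alpha,\beta)/\partial(\tilde\alpha,\tilde\beta)={\rm diag}(a,b)$ with $ab\ne0$.

Next, fix a real $t\ne0$ and take
$$(\tilde\alpha,\tilde\beta,d)=(t\varepsilon^m,\ \varepsilon^m/t,\ \varepsilon^2).$$
For small $\varepsilon>0$, (7) gives $\kappa=0$ and $\nabla\kappa\ne0$. The first equality is S1). The coefficients of $s^{m-1},\dots,s$ in $\chi_{LB_0}$ still have a nonsingular derivative in $c$. On the manifold where they vanish, the constant coefficient has the nonzero derivative $\nabla\kappa$. This proves S2).

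Lastly, we choose $t$. We have
$$\alpha=\alpha_0(\varepsilon)+at\varepsilon^m+O(\varepsilon^{m+2}),\qquad \beta=\beta_0(\varepsilon)+(b/t)\varepsilon^m+O(\varepsilon^{m+2}),$$
where $\alpha_0,\beta_0=O(\varepsilon^2)$ do not depend on $t$. Thus the Schur complement
$$S=L'(c)-(\alpha\beta/d)e_pe_p^\top$$
is analytic in $\varepsilon$ and tends to $L'$. Its Taylor coefficients of order less than $m$ do not depend on $t$. It is singular because $L$ is, and ${\rm adj}\,S$ has no zero entries for small $\varepsilon$.

Put $\phi'=({\rm adj}\,S)e_1$ and $\psi'=({\rm adj}\,S)^\top e_1$. Then $L$ has rank $m-1$, with null vectors
$$\phi=(\phi',-\alpha\phi'_p/d),\qquad \psi=(\psi',-\beta\psi'_p/d).$$
If $\ell_m=0$, then $\ell\phi$ has a nonzero limit by the choice of $L'$. If $\ell_m\ne0$, the coefficient of $\varepsilon^{m-2}$ in $\ell\phi$ is affine in $t$ with slope $-\ell_ma\,\phi'_p|_{\varepsilon=0}\ne0$, so it vanishes for at most one $t$. The coefficient of $\varepsilon^m$ in $\beta$ also vanishes for at most one $t$. Choose $t$ outside this finite set, and then choose $\varepsilon$ small. We obtain S3) and $\ell\phi\ne0$ for all $\ell\in\mathcal L$. ∎

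## IV. MAIN RESULT

We now solve Problem 1 for regular networks. We first show that sparsity does not reduce the set of assignable characteristic polynomials,
$$\mathcal P=\{\chi_{A+BK}:K\in\mathbb R^{m\times n}\}.$$

Let $k_i$ be the index of the first input of subsystem $i$. For $h\in\mathbb R^n$ and $\psi\in\mathbb R^m$ with all $\psi_{k_i}\ne0$, let $\Lambda_\psi(h)$ be the block-diagonal gain in which input $k_i$ equals $h_i^\top x_i/\psi_{k_i}$ and the other inputs are zero. Then
$$\Lambda_\psi(h)\in\mathcal S,\qquad \psi^\top\Lambda_\psi(h)=h^\top.\tag{8}$$

**Lemma 3.** Under Assumption 1, for every $\pi\in\mathcal P$ there is $K\in\mathcal S$ with $\chi_{A+BK}=\pi$.

*Proof.* First, we restrict the problem to the reachable subspace $\mathcal C$ of $(A,B)$. Let the columns of $V\in\mathbb R^{n\times\nu}$ form a basis of $\mathcal C\cap\ker H$. Since $\mathbb R^n={\rm im}\,B\oplus\ker H$, the columns of $[B,V]$ form a basis of $\mathcal C$. In this basis,
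$$(A+BK)|_{\mathcal C}=\begin{bmatrix}A_1+KB&A_2+KV\\R&F\end{bmatrix}\tag{9}$$
for fixed matrices $A_1,A_2,R,F$. If $\nu=0$, all terms involving $V$ or $F$ below are absent, and $\chi_F=1$.

The map induced on $\mathbb R^n/\mathcal C$ does not depend on $K$, so its characteristic polynomial $\pi_{\rm u}$ divides $\pi$. It suffices to show that (9) can be given any real monic characteristic polynomial $\pi^*$ of degree $m+\nu$.

The pair $(F,R)$ is controllable by the Hautus test. The matrix $F$ is cyclic, because it is a restriction of the zero dynamics. For each eigenvalue of $F$, choose a left eigenvector $\ell_F$. The rows $\ell_FRB_0^{-1}$ are nonzero, and we apply Lemma 2 to them. The resulting seed satisfies $\ell_FRv\ne0$ for every $\ell_F$, with $v$ as in (6). Hence $(F,Rv)$ is controllable.

Next, for $\theta=(c,f)\in\mathbb R^m\times\mathbb R^\nu$ and $\varepsilon>0$, put $\Lambda=\Lambda_\psi(V(V^\top V)^{-1}f)$ and
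$$K=\Big(\varepsilon^{-1}L+\sum_{l=1}^mc_lX_l\Big)H+\Lambda\ \in\mathcal S.\tag{10}$$
Then $KV=\Lambda V$ and $\psi^\top\Lambda V=f^\top$. Define the proper rational matrix
$$\Gamma(z)=A_1+\Lambda B+\sum_lc_lX_lB_0+(A_2+\Lambda V)(zI-F)^{-1}R.$$
Let $\chi$ be the characteristic polynomial of (9). A Schur complement gives $\chi/\chi_F=\det(zI-\varepsilon^{-1}(M+\varepsilon\Gamma(z)))$. The $k$th coefficient of a characteristic polynomial is homogeneous of degree $k$ in the matrix. Hence S1) and (5) yield
$$\frac{\chi(z)}{\chi_F(z)}=z^m+\sum_{k=1}^m\varepsilon^{1-k}z^{m-k}\big(-{\rm tr}(M^{k-1}\Gamma(z))+\varepsilon r_k\big).\tag{11}$$
Each $r_k$ is a polynomial in $\varepsilon$ and in the entries of $\Gamma(z)$. Its expansion at $z=\infty$ therefore has no positive powers of $z$.

Write $\chi=(z^m+\sum_ka_kz^{m-k})\chi_F+b$ with $\deg b<\nu$. Define $a_k^*,b^*$ from $\pi^*$ in the same way, and set
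$$\Phi(\theta,\varepsilon)=\Big(\big(\varepsilon^{k-1}(a_k-a_k^*)\big)_{k=1}^m,\ \varepsilon^{m-1}(b-b^*)\Big)\in\mathbb R^{m+\nu}.\tag{12}$$
Only the summands of (11) with index at most $k$ contribute to $a_k$. The coefficients of $b$ are fixed linear combinations of the coefficients of $z^{-1},\dots,z^{-\nu}$ in (11). Consequently, $\Phi$ is a polynomial in $(\theta,\varepsilon)$. By S2), (6), and $m\ge2$, its components at $\varepsilon=0$ are
$$-c_k-{\rm tr}\big(M^{k-1}(A_1+\Lambda B)\big)-\delta_{k1}a_1^*,\qquad -(\psi^\top A_2+f^\top)\,{\rm adj}(zI-F)Rv.\tag{13}$$

Since $(F,Rv)$ is controllable, the entries of ${\rm adj}(zI-F)Rv$ form a basis of the polynomials of degree less than $\nu$. Thus (13) is affine in $(c,f)$, with a nonsingular block-triangular linear part. It has a zero, and the implicit function theorem gives a zero of $\Phi(\cdot,\varepsilon)$ for all small $\varepsilon>0$. For this zero, (10) gives $\chi=\pi^*$. ∎

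Define a *recovery map* $\mathcal R:\mathbb R^{m\times n}\to\mathcal S$ as follows. If $K\in\mathcal S$, put $\mathcal R(K)=K$. Otherwise, let $\mathcal R(K)$ be a gain in $\mathcal S$ with closed-loop characteristic polynomial $\chi_{A+BK}$, which exists by Lemma 3. The following theorem is our main result.

**Theorem 1.** Suppose that Assumption 1 holds, and let
$$\mathcal K_{\rm iso}=\{\mathcal R(ZG^{-1}):\ \Psi(G,Q,Z)\succ O\},$$
where $G$, $Q=Q^\top$, and $Z$ are unstructured. Then
$$\mathcal K_{\mathcal S}\cup\mathcal K_{\rm ext}\subset\mathcal K_{\mathcal S,\rm ext}\subset\mathcal K_{\rm iso}=\mathcal K_{\rm all}.$$
In particular, $\mathcal K_{\rm all}\ne\emptyset$ if and only if (1) is feasible, that is, if and only if $(A,B)$ is stabilizable.

*Proof.* If (1) holds, then $A+BZG^{-1}$ is Schur. The gain $\mathcal R(ZG^{-1})\in\mathcal S$ gives the same spectrum, so it belongs to $\mathcal K_{\rm all}$. Conversely, for $K\in\mathcal K_{\rm all}$, (1) has a solution with $ZG^{-1}=K$, and $\mathcal R(K)=K$. The remaining inclusions follow from (3). ∎

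The substance of Theorem 1 is that *every* solution of (1) can be used, including those with $ZG^{-1}\notin\mathcal S$. The next theorem gives two cases in which the recovery is efficient.

**Theorem 2.** Suppose that Assumption 1 holds with given rational $A,B,H$, and that either

- a) $HB$ is block diagonal, as it is when $B$ is block diagonal; or
- b) $(A,B)$ passes the test in Appendix C, which fails only within a proper algebraic subset of the plants.

Then, for each rational $\pi\in\mathcal P$, a gain $K\in\mathcal S$ with $\chi_{A+BK}=\pi$ can be computed to accuracy $2^{-j}$ in time polynomial in $j$ and the bit length of the data. If $\pi$ is Schur, a polynomial value of $j$ gives a rational member of $\mathcal K_{\rm all}$. If $(A,B)$ is stabilizable, such a member can be computed in polynomial time from $A,B,H$, and $\mathcal G$ alone.

*Proof.* See Appendix C. ∎

On sparse graphs, the gap closed by Theorem 1 is typical of strongly coupled plants. Let $\bar n_i$ and $\bar m_i$ count the states and the inputs of subsystem $i$ together with its neighbors.

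**Proposition 1.** Suppose that $\bar n_i+\bar m_i\le n$ for all $i$, and that $\mathcal G,B,H$ satisfy Assumption 1 apart from b). For almost every $A_0$ and all sufficiently large $t$, the plant $(tA_0,B)$ is regular and has $\mathcal K_{\mathcal S,\rm ext}=\emptyset$ and $\mathcal K_{\rm iso}\ne\emptyset$.

*Proof.* Controllability and Assumption 1 b) hold for almost every $A_0$ and are preserved by scaling. Hence $\mathcal K_{\rm iso}\ne\emptyset$.

Suppose that (2) is feasible. Since $E_x^+U=O$, a congruence by ${\rm blkdiag}(E_x^+,E_x^+)$ gives (1) with
$$G=E_x^+\tilde GE_x^{+\top},\qquad Q=E_x^+\tilde QE_x^{+\top},\qquad Z=E_u^+\tilde ZE_x^{+\top}.$$
Here $G$ and $Z$ are $\mathcal G$-sparse. The principal minors of (1) of orders one and two give, for scalar entries,
$$0<Q_{kk}<2G_{kk},\qquad (AG+BZ)_{lk}^2<Q_{ll}(2G_{kk}-Q_{kk}).\tag{14}$$
Choose $k$ maximizing $G_{kk}$, and let $i$ be its subsystem. The vectors $g=Ge_k/G_{kk}$ and $z=Ze_k/G_{kk}$ are supported on $i$ and its neighbors. They satisfy $\|g\|_\infty\ge1$ and $\|tA_0g+Bz\|_\infty<2$.

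For almost every $A_0$, the corresponding $\bar n_i$ columns of $A_0$ are independent modulo the corresponding $\bar m_i$ columns of $B$, for every $i$. Thus $\|tA_0g+Bz\|_\infty\ge ct\|g\|_\infty$ for a constant $c>0$ depending only on $A_0,B,\mathcal G$. This is a contradiction for $t\ge2/c$. ∎

*Remark 1.* The proof excludes every solution of (1) with $\mathcal G$-sparse $G$ and $Z$. It therefore also covers the largest slack structure $\{G:\mathcal SG\subset\mathcal S\}$ at the identity reference [7], [8].

*Remark 2.* The LMI (1) has $\mathcal O(n^2)$ variables and requires no choice of cliques. Lemma 3 is purely algebraic, so it applies to continuous-time systems as well. We do not claim that $\mathcal R$ is continuous, so Theorem 1 is consistent with the topological obstructions to homeomorphic changes of variables in [8].

## V. APPLICATION TO $H_\infty$ CONTROL

Add a disturbance term $B_ww$ to the state equation, and consider the output $y=Cx+Du+D_ww$. Let $T_K$ be the closed-loop transfer function from $w$ to $y$, and put
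$$\Theta_\gamma(G,Q,Z)=\begin{bmatrix}-Q&*&*&*\\(AG+BZ)^\top&Q-G-G^\top&*&*\\B_w^\top&O&-\gamma I&*\\O&CG+DZ&D_w&-\gamma I\end{bmatrix}.$$
By the extended bounded real lemma [3], $\Theta_\gamma(G,Q,Z)\prec O$ implies that $K=ZG^{-1}$ is stabilizing and $\|T_K\|_\infty<\gamma$.

A closed-loop Gramian can serve as a reference matrix for a structured slack, as in [8, Sec. 4.4]. Theorem 1 supplies the stabilizing gain that this requires.

**Corollary 1.** Suppose that Assumption 1 holds and $(A,B)$ is stabilizable. Take $K_0\in\mathcal K_{\rm iso}$, and solve $P=(A+BK_0)P(A+BK_0)^\top+I$. Then the LMI
$$\Theta_\gamma(GP,Q,ZP)\prec O,\qquad G\text{ block diagonal},\quad Z\in\mathcal S,$$
is feasible for all large $\gamma$. Each solution gives $K=ZG^{-1}\in\mathcal K_{\rm all}$ with $\|T_K\|_\infty<\gamma$.

*Proof.* For $(G,Q,Z)=(I,P,K_0)$, the leading $2\times2$ block matrix is negative definite. Feasibility for large $\gamma$ follows from a Schur complement. The last claim follows from $ZP(GP)^{-1}=ZG^{-1}\in\mathcal S$. ∎

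The gain (10) is large, and it can give a large $H_\infty$ norm. In general, no other distributed gain avoids an exponential loss.

**Proposition 2.** For each $N\ge4$, there is a regular network on a path for which a centralized gain achieves $\|T_K\|_\infty\le11$, while every $K\in\mathcal K_{\rm all}$ has $\|T_K\|_\infty\ge2^{N-2}$.

*Proof.* Subsystem $i$ has a state $\xi_i$, and subsystem 1 also has the states $\zeta_3,\dots,\zeta_N$. Let
$$\xi_i(k+1)=u_i(k),\qquad \zeta_l(k+1)=\lambda_l\zeta_l(k)+\xi_l(k),\tag{15}$$
with distinct $\lambda_l\in[2,3]$. Take $B_w=C=I$ and $D=O$, $D_w=O$. Assumption 1 holds with $Hx=\xi$.

The centralized feedback $u_1=u_2=0$, $u_l=-\lambda_l(\lambda_l\zeta_l+\xi_l)$ gives $(A+BK)^2=O$ and $\|A+BK\|_2\le10$. Hence $\|T_K\|_\infty\le11$.

Now let $K\in\mathcal K_{\rm all}$, and delete the row and column of $\xi_2$ from $\lambda_lI-A-BK$. The columns of $\xi_1$ and $\zeta_l$ are then both supported on the row of $\xi_1$, so this minor vanishes. Thus $g(z)=z[T_K(z)]_{\xi_2\xi_2}$ satisfies $g(\lambda_l)=0$ and $g(\infty)=1$. The function
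$$g(z)\prod_{l=3}^N\frac{\lambda_lz-1}{z-\lambda_l}$$
is analytic on $|z|\ge1$, including infinity, and has modulus $|g|$ on the unit circle. The maximum principle gives $\|T_K\|_\infty\ge\prod_l\lambda_l\ge2^{N-2}$. ∎

## VI. NUMERICAL EXAMPLES

The following examples can be checked in exact arithmetic.

First, take scalar subsystems on any connected graph that is not complete. Let $B=I$ and $A=t(e_ke_l^\top+e_le_k^\top)$, where $k\ne l$ are not adjacent and $t\ge1$. If (2) were feasible, then (14) would give
$$t^4G_{kk}^2G_{ll}^2<Q_{kk}(2G_{kk}-Q_{kk})\,Q_{ll}(2G_{ll}-Q_{ll})\le G_{kk}^2G_{ll}^2,$$
which is impossible. Hence $\mathcal K_{\mathcal S,\rm ext}=\emptyset$ for every choice of cliques, whereas Lemma 3 gives a deadbeat gain for every $t$. On the path with four nodes and $(k,l)=(1,4)$, one such gain is
$$K=t\begin{bmatrix}0&1&0&0\\-1&0&1&0\\0&1&0&1\\0&0&-1&0\end{bmatrix},\qquad (A+K)^2=O.$$

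Next, no part of Assumption 1 can simply be omitted. Each of the following plants is controllable but has $\mathcal K_{\rm all}=\emptyset$.

- *Connectedness.* Take two isolated nodes, $B=I$, and $A=e_1e_2^\top+e_2e_1^\top$. The eigenvalues of $A+K$ are real and at least $2$ apart.
- *Condition a).* Take the path with four nodes and $A=2I$. Let $B$ be the permutation matrix that exchanges $1\leftrightarrow3$ and $2\leftrightarrow4$. Then ${\rm tr}(A+BK)=8$ for all $K\in\mathcal S$.
- *Condition b).* Take (15) with $\lambda_3=\lambda_4=2$. The columns of $\xi_1,\zeta_3,\zeta_4$ in $2I-A-BK$ are supported on two rows, so $2$ is always an eigenvalue.

## VII. CONCLUSION

For regular networks, static distributed feedback assigns exactly the same spectra as centralized feedback. The unstructured extended LMI, followed by isospectral recovery, therefore solves the distributed stabilization problem without conservatism. Two questions remain open: whether the recovery takes polynomial time for every regular network, and how to select a recovered gain with a small norm.

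## APPENDIX

### A. A Quantitative Implicit Function Theorem

We write "poly" for a polynomial in the bit length of the data. A number is *tame* if its modulus is at most $2^{\rm poly}$ and it can be approximated within $2^{-j}$ in time polynomial in $j$ and that length. Sums and products of polynomially many tame numbers are tame. So are the coefficients of the characteristic polynomial of a tame matrix, and the reciprocal of a tame number of modulus at least $2^{-\rm poly}$. Norms below are maximum norms and their induced norms.

**Lemma 4.** Let $\Phi(\theta,\varepsilon)$ be a polynomial map of degree at most $d_\Phi$, whose coefficients have absolute sum at most $c_\Phi$. Suppose that $\Phi(\theta_0,0)=0$ and that $J=\partial_\theta\Phi(\theta_0,0)$ is nonsingular. Let
$$\mu\ge\max\{1,\ \|J^{-1}\|,\ c_\Phi d_\Phi^2(1+\|\theta_0\|)^{d_\Phi}\},\qquad 0<\varepsilon\le\frac1{8\mu^4}.$$
Then $\theta\mapsto\theta-J^{-1}\Phi(\theta,\varepsilon)$ is a contraction with constant $1/2$ of the ball $\|\theta-\theta_0\|\le1/(4\mu^2)$. At its fixed point, $\|\theta-\theta_0\|\le2\mu^2\varepsilon$ and $\|(\partial_\theta\Phi)^{-1}\|\le2\mu$.

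*Proof.* Termwise differentiation gives $\|\Phi(\theta_0,\varepsilon)\|\le\mu\varepsilon$ and $\|\partial_\theta\Phi-J\|\le\mu(\|\theta-\theta_0\|+\varepsilon)$ on the ball. Hence $\|I-J^{-1}\partial_\theta\Phi\|\le3/8$, and the center moves by at most $\mu^2\varepsilon\le1/(8\mu^2)$. The claims follow from the contraction theorem and the Neumann series. ∎

In our applications, $\theta_0$ and $J^{-1}$ are tame. The map $\Phi$ is built from determinants of polynomial order, whose entries have polynomial degree and polynomially many tame coefficients. The only further operations are products, tame linear combinations, and exact division by powers of $\varepsilon$.

The absolute coefficient sum is submultiplicative and is unchanged by such a division. Hence we may take $\mu=2^{\rm poly}$ and $\varepsilon=2^{-\rm poly}$. For this $\varepsilon$, we evaluate $\Phi$ from the determinants without expanding it. Each iteration halves the error, up to the rounding error of that step. Therefore the fixed point is tame.

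### B. Computing a Seed for $B_0=I$

The induction in Lemma 2 uses nested small parameters. For $B_0=I$, one parameter suffices. As in the symmetric construction of [19], we prescribe the spectrum of the matrix with the root deleted.

**Lemma 5.** Let $B_0=I$, and let $v$ be a rational vector of polynomial bit length with no zero entries. Then there is a seed satisfying (6) with this $v$, for which $L$, the $X_l$, and all $\psi_k^{\pm1}$ are tame.

*Proof.* Renumber the nodes $0,\dots,q$, where $q=m-1$, and put $h_k=k(k+1)/2$. For $k=1,\dots,q$, define
$$L_{kk}=\varepsilon^k\alpha_k,\qquad L_{k,p(k)}=-\varepsilon^k,\qquad L_{p(k),k}=-\varepsilon^{p(k)+h_k-h_{p(k)}}\beta_k,$$
and choose $L_{00}$ so that ${\rm tr}\,L=0$. For $l=1,\dots,q$, put
$$Y_l={\rm diag}\big(\varepsilon^{-\min(k,l)}\big)_{k=0}^q\,(\varepsilon^lI-L),\qquad Y_\infty=-{\rm diag}\big(\varepsilon^{-k}\big)_{k=0}^q\,L.$$
These matrices are polynomial in $(\alpha,\beta,\varepsilon)$ and lower triangular at $\varepsilon=0$. There, the diagonal entry $k\ge1$ of $Y_l$ is $-\alpha_k$ for $k<l$, is $1-\alpha_l$ for $k=l$, and is $1$ for $k>l$. Also,
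$$\det Y_l=\varepsilon^{h_l-ml}\chi_L(\varepsilon^l).$$

Let $P_l$ be the set of nodes on the path from $0$ to $l$, and put $\bar\beta_l=\prod_{k\in P_l\setminus\{0\}}\beta_k$. For a matrix supported on a tree, an off-diagonal adjugate entry is the signed product of the entries along the connecting path, times the minor with that path deleted. Thus, for $Y=Y_l$ or $Y=Y_\infty$, (4) becomes
$$\det Y\cdot Y\langle0,l\rangle=Y\langle0\rangle Y\langle l\rangle-\varepsilon^{h_l}\bar\beta_l\,Y\langle P_l\rangle^2.\tag{16}$$

First, consider the following equations in $(\alpha,\beta)$, with parameters $\tau_l$:
$$Y_l\langle0\rangle=0,\qquad \tau_lY_l\langle0,l\rangle+\bar\beta_lY_l\langle P_l\rangle^2=0,\qquad l=1,\dots,q.\tag{17}$$
At $\varepsilon=0$ and $\tau_l=1$, they are solved by $\alpha_k=1$ and $\beta_k=(-1)^{k-p(k)}$. Indeed, there $Y_l\langle0,l\rangle=(-1)^{l-1}$ and $\bar\beta_l=(-1)^l$.

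The Jacobian at this point is block triangular. Its $\alpha$-block is diagonal and its $\beta$-block is triangular, both with diagonal entries $\pm1$. It is therefore an integer matrix with determinant $\pm1$. Lemma 4 gives a tame solution for $\tau_l=1$ and $\varepsilon=2^{-\rm poly}$.

The quantities $\bar\beta_l$, $Y_l\langle0,l\rangle$, $Y_\infty\langle0\rangle$, and $Y_\infty\langle P_l\rangle$ equal $\pm1$ at the base point and have Lipschitz constants at most $2^{\rm poly}$ near it. By taking a larger polynomial in $\varepsilon=2^{-\rm poly}$, we keep their moduli in $[1/2,2]$. We now fix $\varepsilon$.

The solution depends smoothly on $\tau$ near $(1,\dots,1)$, and (16) and (17) give
$$\chi_L(\varepsilon^l)=\tau_l\varepsilon^{ml}.\tag{18}$$
When all $\tau_l=1$, the polynomial $\chi_L-s^m$ has $q$ roots. Its degree is at most $q-1$, because ${\rm tr}\,L=0$. This proves S1).

Next, let $D_l=\partial L/\partial\tau_l$ at this point. It is tame, by implicit differentiation and the inverse bound in Lemma 4. By (18), $\dot\chi[D_l]$ takes the value $\delta_{kl}\varepsilon^{ml}$ at $s=\varepsilon^k$, and its degree is at most $q-1$. The first equations in (17) give $\dot\chi[e_0e_0^\top]=-\prod_{k=1}^q(s-\varepsilon^k)$. Put
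$$X_k=\delta_{k1}e_0e_0^\top-\sum_{l=1}^q\varepsilon^{-kl}D_l,\qquad k=1,\dots,m.$$
Then $\dot\chi[X_k]$ and $-s^{m-k}$ agree at $q$ points and have the same coefficient of $s^q$. They are therefore equal, which is S2) by (5).

Lastly, (16) for the singular matrix $Y_\infty$ gives $|Y_\infty\langle l\rangle|\ge\varepsilon^{h_l}/16$. Hence every diagonal entry of ${\rm adj}\,L$ has modulus at least $2^{-\rm poly}$. Since ${\rm adj}\,L$ is tame and has rank one, the same holds for all its entries. This proves S3).

Let $\phi=({\rm adj}\,L)e_0$, and conjugate $L$ and the $X_k$ by ${\rm diag}(v_k/\phi_k)$. This preserves S1)–S3) and tameness. It gives (6) with the prescribed $v$ and with $\psi_k=(L^{m-1})_{kk}/v_k$. ∎

### C. Proof of Theorem 2

In case a), replace $H$ by $(HB)^{-1}H$. This matrix is block diagonal and has the same kernel, so we may assume $B_0=I$. The matrices in (9) are obtained by rational linear algebra.

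Consider $v=(1,t,\dots,t^{m-1})^\top$. For each of the at most $\nu$ left eigenvectors $\ell_F$, the expression $\ell_FRv$ is a nonzero polynomial in $t$ of degree less than $m$. Thus $(F,Rv)$ is controllable for some $t\in\{1,\dots,\nu m+1\}$, and rank tests find such a $t$.

Apply Lemma 5 to this $v$. The linear part of (13) is then tame and block triangular. Its diagonal blocks are $-I$ and a nonsingular rational matrix of polynomial bit length. Hence its inverse and the zero of (13) are tame. Appendix A, applied to (12) with a new parameter $\varepsilon$, shows that the gain (10) is tame.

In case b), put $\psi=B^\top e_1$. The test first requires $\psi_{k_i}\ne0$ for all $i$. Let $a=e_{k_2}/\psi_{k_2}-e_{k_1}/\psi_{k_1}$. Subsystems 1 and 2 are adjacent, so $ae_1^\top\in\mathcal S$. By (8) and $\psi^\top a=0$, we can write
$$A-B\Lambda_\psi(A^\top e_1)=\begin{bmatrix}0&0\\ \bar a&\bar A\end{bmatrix},\qquad Ba=\begin{bmatrix}0\\ \bar b\end{bmatrix}.$$
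The test then requires $(\bar A,\bar b)$ to be controllable.

The controllability determinant is a rational function of $(A,B)$. It is not identically zero: we can choose $B$ with $\bar b\ne0$, and $\bar A$ is then arbitrary through the lower right block of $A$. Hence the test fails only within a proper algebraic subset.

For $c\in\mathbb R$ and $f\in\mathbb R^{n-1}$, put
$$K=-\Lambda_\psi(A^\top e_1)+\varepsilon^{-1}ae_1^\top+\Lambda_\psi\big((c,\varepsilon f)\big)\ \in\mathcal S.$$
With $S={\rm diag}(\varepsilon,1,\dots,1)$, the matrix $S^{-1}(A+BK)S$ is polynomial in $(c,f,\varepsilon)$. At $\varepsilon=0$, it equals
$$\begin{bmatrix}c&f^\top\\ \bar b&\bar A\end{bmatrix},$$
whose characteristic polynomial is $(z-c)\chi_{\bar A}(z)-f^\top{\rm adj}(zI-\bar A)\bar b$. By controllability, this is a rational affine bijection from $(c,f)$ to the monic polynomials of degree $n$. Appendix A, applied to $\Phi=\chi_{A+BK}-\pi$, again gives a tame gain.

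It remains to round the gain when $\pi$ is Schur. Let $C_\pi$ be the companion matrix of $\pi$, and solve $P=C_\pi PC_\pi^\top+I$. This is a nonsingular rational linear system, so ${\rm tr}\,P\le2^{\rm poly}$. Multiplying by a unit left eigenvector on both sides shows that each root $\lambda$ of $\pi$ satisfies $1-|\lambda|^2\ge1/{\rm tr}\,P$. Hence
$$|\pi(z)|\ge(2\,{\rm tr}\,P)^{-n}\qquad\text{for }|z|=1.$$
Rounding the free entries of the tame gain to polynomially many bits changes $\chi_{A+BK}$ by less than this amount on the unit circle. By Rouché's theorem, the rounded gain belongs to $\mathcal K_{\rm all}$.

For a rational solution of (1), take $\pi=\chi_{A+BZG^{-1}}$. Given only a stabilizable plant, take $\pi=z^{\dim\mathcal C}\pi_{\rm u}$. This polynomial is Schur, belongs to $\mathcal P$, and is computed by rational linear algebra. ∎
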